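\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\tmin}{\theta^{\min}}
\newcommand{\tmax}{\theta^{\max}}

\begin{document}

\title{A Short Proof of the Navabi--Nayyar Theorem on Dynamic Mechanisms for Flexible Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navabi and Nayyar found a revenue maximizing, Bayesian incentive compatible and individually rational mechanism for selling a random supply of durable goods, over a finite horizon, to unit-demand consumers with nested sets of acceptable varieties. Their theorem assumes that supplies, arrivals and types are independent, and that consumers stay for one time step and cannot overstate their flexibility. It also assumes that hazard rates are monotone in valuation and flexibility, and that the lowest virtual valuations are negative. We give a short, self-contained proof of the whole theorem, including its reduced dynamic program, its greedy choice of goods and its threshold payments. The simplification comes from one identity: the partial sums of the stock left by the greedy choice are running minima of the partial sums of supply minus served demand. This identity lets us verify the reduced dynamic program directly, with no intermediate programs and no exchanges of goods.
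\end{abstract}

\section{Introduction}\label{sec:intro}
A seller whose stock comes in several grades has two decisions to make whenever consumers appear: whom to serve, and which goods to part with. A cloud provider can run a small job on a large machine, and a spectrum owner can lease a wide band to a user who needs a narrow one. Either may regret doing so when a more demanding consumer arrives. Since only the consumers know what they need and what they would pay, the seller must also choose prices that make them disclose it.

Navabi and Nayyar \cite{NN} solved this problem for durable goods of $k$ varieties, where a consumer of flexibility level $j$ wants one good from the first $j$ varieties. In their model, supplies, arrivals and types are independent, and consumers stay for one time step and cannot overstate their levels. Hazard rates are monotone in valuation and level, and the lowest virtual valuations are negative. Their mechanism uses a dynamic program to decide how many consumers of each level to serve. It selects the goods greedily and charges each served consumer a threshold price.

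In this paper we give a shorter proof of their main result \cite[Theorem~1]{NN}, for the same mechanism and against the same class of competing mechanisms. Suppose the stock is $y$ and $u^j$ consumers of level $j$ are served. We show that the stock $z^*$ left by the greedy rule satisfies
\begin{equation*}
\sum_{l\le j} z^{*l}=\min_{j\le m\le k}\ \sum_{l\le m}(y^l-u^l).
\end{equation*}
The right side is monotone in the partial sums of $y$, which makes the value function monotone. It is also an evident upper bound on what any allocation serving $u$ can leave, which makes the greedy rule optimal. The rest of the proof consists of short classical arguments, which we give in full.

The threshold price in \cite{NN} is the supremum of a set that can be empty. We read it as the reserve price in that case; Section~\ref{sec:example} shows why.

\subsection{Prior Work}
We group the related work by the part of the proof on which it bears.

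\subsubsection{Auctions with Flexible Consumers}
The model, the mechanism and the theorem are due to Navabi and Nayyar \cite{NN}.\footnote{Our comparisons and statement numbers refer to the arXiv version of \cite{NN}. We have not consulted the text of the journal version, and we know of no other proof of the theorem.} The feasibility test by partial sums and the sorted assignment of goods already appear in their static auction \cite{NNstatic}. The proof in \cite{NN} uses nine lemmas and a proposition. It starts from a dynamic program over histories and rewrites it in stages (Lemmas~4--7). It then shows that exchanging one good for a more widely acceptable one cannot hurt the seller (Lemma~8), and moves an arbitrary choice of goods to the greedy one by repeated exchanges (Lemma~9). Monotonicity of the value function in partial sums is stated there without proof (Remark~1).

Unlike that proof, ours begins with the final program and uses the identity above to compare it with all allocation matrices at once. This replaces Lemmas~4--9 of \cite{NN}. We then treat incentives through these matrices, not through the numbers of consumers served. A single comparison covers both valuation and flexibility, so Lemma~1 and Proposition~1 of \cite{NN} are not needed either.

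\subsubsection{Virtual Valuations and Threshold Payments}
Our Lemma~\ref{lem:rev} is Myerson's revenue formula \cite{Myerson}, with its usual proof. Vulcano et al.\ \cite{Vulcano} and Pai and Vohra \cite{PaiVohra} combine this formula with dynamic programming to sell identical goods. Lehmann et al.\ \cite{LOS} show that monotone allocations with threshold payments are truthful for single-minded bidders. Abhishek and Hajek \cite[Proposition~5]{AH} apply this reasoning to revenue maximization under a hazard rate ordering. Our incentive argument follows the same pattern, with a continuation value added to the objective. The final telescoping sum is the standard verification argument of dynamic programming \cite{Puterman}.

\subsubsection{Capacity Management with Upgrades}
Shumsky and Zhang \cite{SZ} and Yu et al.\ \cite{YCZ} study the allocation of ranked products over time. Granting the smallest possible upgrade and counting capacity cumulatively are familiar ideas in that area; see Steinhardt and G\"onsch \cite{SG,GS}. In contrast to \cite{NN}, these works do not elicit private information. We obtain our identity by recognizing in the greedy rule Lindley's queueing recursion \cite{Lindley}, whose solution is classical. Our contribution is to use it to shorten the proof in \cite{NN}.

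\subsection{Notations}
Subscripts denote time. Superscripts index consumers, levels or varieties. For $y\in\mathbb{Z}^k$ we write $\hat y^j=\sum_{l\le j}y^l$, and $y\preceq z$ means that $\hat y^j\le\hat z^j$ for all $j$. Empty sums are zero, and $x^+=\max(x,0)$.

\section{Problem Formulation}\label{sec:model}
We recall the model of \cite{NN}.

\subsection{Supply and Consumer Types}
At each time $t=1,\ldots,T$ the seller receives $X_t^j$ goods of variety $j\in\{1,\ldots,k\}$, and $N_t$ consumers arrive. These are bounded non-negative integer random variables, and $N_t$ is publicly observed. The stock available at time $t$ is $Y_t=Z_{t-1}+X_t$, where $Z_{t-1}$ is the stock left from the previous step and $Z_0=0$.

The $i$th consumer at time $t$ is present at that time only and has a private \emph{type} $(\theta_t^i,b_t^i)$. It obtains the value $\theta_t^i$ from one good of variety at most $b_t^i\in\{1,\ldots,k\}$, and its utility is the value obtained minus its payment. Types at time $t$ have a common distribution. Given $b_t^i=c$, the valuation has a positive density $\pi_t(\cdot|c)$ on $\Theta=[\tmin,\tmax]$, with distribution function $\Pi_t(\cdot|c)$.\footnote{Positivity serves to define \eqref{eq:w}, as in \cite{NN}. Remark~\ref{rem:zero} covers densities that vanish.} All types and all the variables $N_t$, $X_t^j$ are mutually independent, with commonly known distributions.

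\begin{assum}\label{as:report}
On arrival, each consumer reports a pair $(r,c)\in\Theta\times\{1,\ldots,k\}$, with $c$ at most its true level.
\end{assum}

We write $h=((r^i,c^i))_{i\le n}$ for the reports made at one time step, and $H_t$ for the list of true types at time $t$.

\subsection{Feasible Allocations and Mechanisms}
An allocation is a matrix $\A\in\{0,1\}^{n\times k}$, where $\A(i,j)=1$ means that consumer $i$ is \emph{served} with a good of variety $j$. Let $v(\A)$ be its vector of column sums. Given the reports $h$ and the stock $y$, the matrix is \emph{feasible} if each row contains at most one $1$, if $\A(i,j)=0$ for $j>c^i$, and if $v^j(\A)\le y^j$ for all $j$. The feasible matrices form the set $\mathcal{S}(h,y)$. For $n=0$ it consists of the empty matrix.

A \emph{mechanism} $(q,p)$ chooses at each time $t$ a feasible matrix $q_t$ and payments $p_t^i$. These are measurable functions of the history of reports and supplies up to time $t$, and the payments are integrable. To accommodate random tie-breaking, they may also depend on a random seed that is independent of the supplies, arrivals and types. The stock left is $Z_t=Y_t-v(q_t)$.

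\subsection{Incentive Constraints and Expected Revenue}
Suppose that $N_t=n$, that consumer $i$ reports $(r,c)$, and that all others are truthful. Let $Q_t^i(r,c,n)$ be its probability of being served and $P_t^i(r,c,n)$ its expected payment. A truthful consumer of type $(x,b)$ expects the utility
\begin{equation*}
G_t^i(x,b,n)=x\,Q_t^i(x,b,n)-P_t^i(x,b,n).
\end{equation*}
The mechanism is \emph{Bayesian incentive compatible} (BIC) if
\begin{equation}\label{eq:BIC}
G_t^i(x,b,n)\ge x\,Q_t^i(r,c,n)-P_t^i(r,c,n)
\end{equation}
for all $t,n,i$, all $x,r\in\Theta$ and all $c\le b$. It is \emph{individually rational} (IR) if every $G_t^i$ is non-negative. Subject to these constraints, the seller wishes to maximize the expected revenue under truthful reporting,
\begin{equation*}
\mathrm{Rev}(q,p)=\E\sum_{t=1}^T\sum_{i=1}^{N_t}p_t^i .
\end{equation*}

\section{Revenue of BIC Mechanisms}\label{sec:rev}
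The \emph{virtual valuation} of the type $(x,c)$ at time $t$ is
\begin{equation}\label{eq:w}
w_t(x,c)=x-\frac{1-\Pi_t(x|c)}{\pi_t(x|c)}.
\end{equation}

\begin{assum}\label{as:hazard}
For every $t$:
\begin{enumerate}[(i)]
\item the hazard rate $\pi_t(x|c)/(1-\Pi_t(x|c))$ is non-decreasing in $x$ and in $c$;
\item $w_t(\tmin,c)<0$ for every $c$.
\end{enumerate}
\end{assum}

In \cite{NN} the hazard rate is also required to increase strictly in $c$, which we do not need. By (i), $w_t$ is bounded and
\begin{equation}\label{eq:wmon}
r<r',\ c\le c'\quad\Longrightarrow\quad w_t(r,c)<w_t(r',c').
\end{equation}
Let $W_t(\A,h)$ be the sum of $w_t(r^i,c^i)$ over the consumers served by $\A$. The following lemma expresses revenue through these sums.

\begin{lemma}\label{lem:rev}
Every BIC mechanism satisfies
\begin{equation*}
\mathrm{Rev}(q,p)=\sum_{t=1}^T\E\Big[W_t(q_t,H_t)-\sum_{i=1}^{N_t}G_t^i(\tmin,b_t^i,N_t)\Big].
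\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rev}.
\end{proof}

\section{Solution to the Allocation Problem}\label{sec:dp}
We take the final dynamic program of \cite{NN} as a definition. We then show that it optimizes over all feasible matrices.

\subsection{The Reduced Dynamic Program}
Let $n^j$ be the number of reports of level $j$ in $h$, and let $w_t^{1,j}\ge w_t^{2,j}\ge\cdots$ be their virtual valuations. For a stock $y\in\mathbb{Z}_{\ge0}^k$, put
\begin{equation*}
\mathcal{U}(h,y)=\{u\in\mathbb{Z}_{\ge0}^k:\ u\preceq y,\ u^j\le n^j\text{ for all }j\}.
\end{equation*}
For $u\in\mathcal{U}(h,y)$, the greedy choice of goods $v^*=v^*(u,y)$ is defined for $j=k,\ldots,1$ by
\begin{equation}\label{eq:greedy}
v^{*j}=\min\Big(y^j,\ u^j+\sum_{l>j}(u^l-v^{*l})\Big).
\end{equation}
It leaves the stock $z^*(u,y)=y-v^*(u,y)$. Starting from $C_T=0$, define for $t=T,\ldots,1$
\begin{align}
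V_t(h,y)&=\max_{u\in\mathcal{U}(h,y)}\Big\{\sum_{j=1}^k\sum_{i=1}^{u^j}w_t^{i,j}+C_t\big(z^*(u,y)\big)\Big\},\label{eq:DP}\\
C_{t-1}(z)&=\E\,V_t(H_t,z+X_t).\label{eq:C}
\end{align}
The maximum is over a finite set that contains $0$, and all these functions are bounded and measurable.

\begin{defn}\label{def:sorted}
A \emph{sorted allocation} for $u\in\mathcal{U}(h,y)$ is formed as follows. From each level $j$ take $u^j$ consumers with the highest virtual valuations, and list all of them in non-decreasing order of level. From each variety $j$ take $v^{*j}(u,y)$ goods, and list all of them in non-decreasing order of variety. Give the $m$th good to the $m$th consumer, for every $m$.
\end{defn}

\subsection{The Leftover Stock}
The following lemma contains the identity on which the proof rests.

\begin{lemma}\label{lem:stock}
Let $u\in\mathcal{U}(h,y)$. Sorted allocations for $u$ are well defined and feasible, and they leave the stock $z^*=z^*(u,y)$. Moreover,
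\begin{equation}\label{eq:key}
\hat z^{*j}=\min_{j\le m\le k}(\hat y^m-\hat u^m),\qquad j=1,\ldots,k.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stock}.
\end{proof}

Define the \emph{score} of a matrix $\A\in\mathcal{S}(h,y)$ at time $t$ as
\begin{equation*}
J_t(\A,h,y)=W_t(\A,h)+C_t\big(y-v(\A)\big).
\end{equation*}
Each part of the next lemma is one application of \eqref{eq:key}.

\begin{lemma}\label{lem:score}
For every $t$:
\begin{enumerate}[(i)]
\item if two stocks satisfy $z\preceq z'$, then $C_t(z)\le C_t(z')$;
\item $J_t(\A,h,y)\le V_t(h,y)$ for all $\A\in\mathcal{S}(h,y)$, with equality when $\A$ is a sorted allocation for a maximizer in \eqref{eq:DP}.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

\section{The Optimal Mechanism}\label{sec:main}
We can now state the theorem of Navabi and Nayyar.

\begin{theorem}\label{thm:main}
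In the model of Section~\ref{sec:model}, let Assumptions~\ref{as:report} and~\ref{as:hazard} hold. Define the mechanism $(q^*,p^*)$ at time $t$, for reports $h$ and stock $y$, as follows.
\begin{itemize}
\item \textbf{Allocations:} $q_t^*$ is a sorted allocation for a maximizer $u^*$ in \eqref{eq:DP}. Ties may be resolved by any measurable rule, deterministic or random.
\item \textbf{Payments:} A consumer who is not served pays nothing. A served consumer $i$ with reported level $c$ pays
\begin{equation}\label{eq:price}
\begin{split}
\bar\theta_t^{i,c}=\sup\{&x\in\Theta:\ w_t(x,c)\ge0\text{ and }q_t^*\text{ does}\\
&\text{not serve $i$ if $i$ reports }(x,c)\},
\end{split}
\end{equation}
where the rest of the history and the seed are held fixed. If this set is empty, $\bar\theta_t^{i,c}$ is the reserve price $\sup\{x\in\Theta:w_t(x,c)<0\}$.
\end{itemize}
Then $(q^*,p^*)$ is BIC and IR, and it maximizes expected revenue among all BIC and IR mechanisms. Its expected revenue is $C_0(0)$.
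\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proof shows that, whatever the other consumers report, the truthful report has non-negative utility and is best among the reports allowed by Assumption~\ref{as:report}. This is also implicit in the pointwise arguments of \cite{NN}.
\end{remark}

\begin{remark}\label{rem:zero}
Densities may be allowed to vanish. Read the ratio in \eqref{eq:w} as $0$ where $\Pi_t=1$ and as $+\infty$ where $\pi_t=0<1-\Pi_t$, and read the hazard rate as its reciprocal. The value functions stay bounded, since $w_t\le\tmax$ and $u=0$ is admissible. Implication \eqref{eq:wmon} holds whenever $w_t(r,c)$ is finite, and we need its strictness only when $w_t(r,c)\ge0$. The right side of \eqref{eq:myerson} below gains the term $-\int_{\{\pi=0\}}Q\,(1-\Pi)$. This term is never positive, and it vanishes for $q^*$, which serves no consumer with $w_t=-\infty$. The proof is otherwise unchanged.
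\end{remark}

\subsection{Examples}\label{sec:example}
Let $k=3$, $y=(2,1,2)$ and $u=(0,2,1)$. Then $\hat y-\hat u=(2,1,2)$, whose running minima from the right are $(1,1,2)$. These are the partial sums of the stock $(1,0,1)$ left by the greedy choice $v^*=(1,1,1)$. The other choices of goods that serve $u$ are $(2,0,1)$ and $(2,1,0)$. They leave stocks with the smaller partial sums $(0,1,2)$ and $(0,0,2)$.

Next let $T=k=1$, with one good and one consumer whose valuation is uniform on $[0,1]$, so that $w_1(x,1)=2x-1$. If the tie at $x=1/2$ is resolved by selling, the set in \eqref{eq:price} is empty. A price above $1/2$ then violates IR, and a price below $1/2$ violates BIC. The reserve price is thus the only possible reading of \eqref{eq:price} here. It is also the price charged at the last step of the example in \cite{NN}.

\section{Conclusion}
We gave a self-contained proof that the mechanism of Navabi and Nayyar is optimal in their model under Assumptions~\ref{as:report} and~\ref{as:hazard}. A formula for the leftover stock yields both the monotonicity of the value function and the optimality of the greedy choice of goods. The argument relies on each consumer leaving after one step, so that the stock is the only link between periods. It does not address consumers who can wait.

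\appendices

\section{Proof of Lemma~\ref{lem:rev}}\label{app:rev}
Fix $t,n,i$ and a level $b$, and drop them from the notation. Taking $c=b$ in \eqref{eq:BIC} gives
\begin{equation*}
G(x)\ge G(r)+(x-r)Q(r),\qquad x,r\in\Theta .
\end{equation*}
Since $0\le Q\le1$, the function $G$ is Lipschitz, and $G'=Q$ at each interior point where $G$ is differentiable. Hence $G(x)=G(\tmin)+\int_{\tmin}^xQ$, and Fubini's theorem gives $\int_\Theta G\pi=G(\tmin)+\int_\Theta Q\,(1-\Pi)$. As $P(x)=xQ(x)-G(x)$, we obtain
\begin{equation}\label{eq:myerson}
\int_\Theta P\pi=\int_\Theta wQ\pi-G(\tmin).
\end{equation}
Given $N_t=n$, the type of consumer $i$ is independent of the rest of the history and of the seed. So, given $N_t=n$ and $b_t^i=b$, the two integrals in \eqref{eq:myerson} are its expected payment and its expected contribution to $W_t(q_t,H_t)$. Now average over $b$, sum over $i$, average over $n$ and sum over $t$.

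\section{Proof of Lemma~\ref{lem:stock}}\label{app:stock}
Write $v=v^*(u,y)$ and $d^j=\sum_{l>j}(u^l-v^l)$ for $0\le j\le k$. Then \eqref{eq:greedy} reads $v^j=\min(y^j,u^j+d^j)$, which gives Lindley's recursion
\begin{equation*}
d^k=0,\qquad d^{j-1}=(d^j+u^j-y^j)^+ .
\end{equation*}
Thus $d^j\ge0$, and so $0\le v^j\le y^j$. By downward induction,
\begin{equation*}
d^j=\max_{j\le m\le k}\ \sum_{l=j+1}^m(u^l-y^l).
\end{equation*}
Since $u\preceq y$, this gives $d^0=0$, and therefore $\hat v^j=\hat u^j+d^j$. Subtracting from $\hat y^j$ yields \eqref{eq:key}.

The two lists in Definition~\ref{def:sorted} have the same length, because $\hat v^k=\hat u^k$. A listed consumer of level $j$ has position at most $\hat u^j\le\hat v^j$, so its good has variety at most $j$. The allocation is therefore feasible and uses exactly the goods $v$.

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}
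(i) The claim holds for $C_T=0$. Suppose it holds for $C_t$, and let $y\preceq y'$. Every $u\in\mathcal{U}(h,y)$ lies in $\mathcal{U}(h,y')$, and $z^*(u,y)\preceq z^*(u,y')$ by \eqref{eq:key}. Hence $V_t(h,y)\le V_t(h,y')$. Adding $X_t$ preserves $\preceq$, so the claim for $C_{t-1}$ follows from \eqref{eq:C}.

(ii) Let $\A\in\mathcal{S}(h,y)$ serve $u^j$ consumers of each level $j$ and leave the stock $z$. Served consumers of level at most $m$ hold goods of variety at most $m$, so
\begin{equation*}
0\le\hat z^j\le\hat z^m\le\hat y^m-\hat u^m\qquad\text{for }j\le m.
\end{equation*}
Thus $u\in\mathcal{U}(h,y)$, and $z\preceq z^*(u,y)$ by \eqref{eq:key}. By (i) and the ordering of the $w_t^{i,j}$,
\begin{equation*}
J_t(\A,h,y)\le\sum_{j=1}^k\sum_{i=1}^{u^j}w_t^{i,j}+C_t\big(z^*(u,y)\big)\le V_t(h,y).
\end{equation*}
By Lemma~\ref{lem:stock}, a sorted allocation for a maximizer is feasible and makes both inequalities equalities.

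\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textit{Thresholds:} Fix a consumer $i$ at time $t$, the seed, and all of the history except the report of $i$. Say that a report \emph{wins} if $q_t^*$ then serves $i$, and that it \emph{loses} otherwise. By Lemma~\ref{lem:score}(ii), $q_t^*$ always maximizes the score over the feasible matrices. This has two consequences.

(a) \emph{If $w_t(r,c)<0$, then $(r,c)$ loses.} Otherwise, returning the good of $i$ to the stock would raise $W_t$ and, by Lemma~\ref{lem:score}(i), would not lower $C_t$.

(b) \emph{If $(r,c)$ wins, $r'>r$ and $c'\ge c$, then $(r',c')$ wins.} Let $\A,\A'$ be the matrices chosen under the two reports, and let $J,J'$ be the two score functions. Suppose that $\A'$ does not serve $i$. Then both matrices are feasible under both reports, and \eqref{eq:wmon} gives
\begin{equation*}
J'(\A)>J(\A)\ge J(\A')=J'(\A').
\end{equation*}
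This contradicts the choice of $\A'$.

Let $\tau_c=\sup\{x\in\Theta:(x,c)\text{ loses}\}$. This set contains $\tmin$, by (a) and Assumption~\ref{as:hazard}(ii). The report $(r,c)$ wins if $r>\tau_c$, and by (b) it loses if $r<\tau_c$. If $c\le b$ and $x>\tau_c$, then (b) with $r\in(\tau_c,x)$ shows that $(x,b)$ wins. Hence $\tau_b\le\tau_c$ whenever $c\le b$.

By (a), the losing valuations at level $c$ consist of $\{x:w_t(x,c)<0\}$ and the set in \eqref{eq:price}. The second set lies above the first, since $w_t$ is monotone. So $\bar\theta_t^{i,c}=\tau_c$, whether or not the second set is empty.

\textit{Incentive compatibility and individual rationality:} A consumer of type $(x,b)$ obtains $(x-\tau_b)^+$ by reporting truthfully. A report of level $c\le b$ gives it either $0$ or $x-\tau_c\le x-\tau_b$. Taking expectations over the variables held fixed proves BIC and IR. Since $\tau_b\ge\tmin$, it also shows that $G_t^i(\tmin,b,n)=0$ for $(q^*,p^*)$.

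\textit{Revenue maximization:} Let $(q,p)$ be any BIC and IR mechanism, with truthful reports. Its stock $Z_{t-1}$ is independent of $(H_t,X_t)$. Lemma~\ref{lem:score}(ii) and \eqref{eq:C} therefore give
\begin{align*}
\E\,W_t(q_t,H_t)&\le\E\,V_t(H_t,Z_{t-1}+X_t)-\E\,C_t(Z_t)\\
&=\E\,C_{t-1}(Z_{t-1})-\E\,C_t(Z_t).
\end{align*}
Sum over $t$, using $Z_0=0$ and $C_T=0$. With Lemma~\ref{lem:rev} and IR, this yields
\begin{equation*}
\mathrm{Rev}(q,p)\le\sum_{t=1}^T\E\,W_t(q_t,H_t)\le C_0(0).
\end{equation*}
For $(q^*,p^*)$ the first inequality is an equality because $G_t^i(\tmin,b,n)=0$, and the second is an equality by Lemma~\ref{lem:score}(ii). This proves the theorem.

\end{document}
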